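# Fine-Tuning at the Bayes Limit: On Generalization Errors in Transfer Learning between Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze transfer learning between two-layer networks whose width $k$ grows with the input dimension $d$. The number of target examples is proportional to the number $kd$ of weights, and each pretrained neuron is correlated with a neuron of the target network. We construct a fine-tuning method that costs a constant number of gradient passes, and we determine its generalization error exactly. We also determine the smallest error that any learner can reach from the same weights and examples with unlimited computation. Our main result is that the two errors coincide, at every sample ratio and noise level, once the correlations exceed an explicit threshold that depends only on the activation. The threshold is sharp for our method, and it is below one whenever the activation has a Lipschitz derivative. The inputs are Gaussian. The analysis covers all Lipschitz activations at sublinear polynomial widths, and odd activations such as tanh at widths proportional to $d$.

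## 1. Introduction

Transfer learning is most often applied to neural networks. A network is trained on a source task, and its weights are then fine-tuned on a target task with few examples. Exact theories of this process mostly concern linear models. Dar and Baraniuk [1] computed the target error when part of a linear regressor is frozen at values learned for a source task. They found error peaks at both interpolation thresholds and a delicate dependence on the task relation, and they left fine-tuning for future work. Three questions lie behind that study. How much can pretrained weights help? Which procedure extracts all of this help? Is that procedure computationally feasible?

For networks, these questions are hardest when the number $n$ of examples is comparable to the number of weights. Individual neurons become statistically learnable at this scale, but the problem is nonconvex, and training from scratch appears to get stuck far above the optimal error [9].

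In this paper we answer the three questions for wide two-layer networks in this regime. We give a fine-tuning method whose error follows a scalar recursion, and we compute the Bayes error, which bounds every learner from below. Both are governed by one potential. Fine-tuning reaches its least stationary point, and the Bayes error corresponds to its global minimizer. When the tasks are sufficiently related there is only one stationary point, so fine-tuning is optimal among all procedures.

### 1.1. Related Work

Linear transfer is studied further in [2, 3]. Exact results beyond linear regression cover single-layer perceptrons [4], frozen hidden layers [5] and deep linear networks [6].

Without transfer, statistical physics predicts a "specialization" transition in wide networks, at which individual neurons begin to be learned [7, 8]. Aubin et al. [8] derive the Bayes error and a message-passing algorithm at fixed width. At width proportional to $d$ and $n\asymp d^2$, the quadratic activation is solved in [11, 12]. For other activations, Barbier et al. [9] and Nguyen and Barbier [10] give nonrigorous formulas. Our potential at zero correlation is the one predicted in [7–9]. The algorithm of [9] cannot specialize by construction, and its authors ask whether an efficient learner can do better.

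A good initialization is known to help in other senses. Zhong et al. [13] prove local recovery with a sample size polynomial in $k$, and Jones-McCormick et al. [14] prove benefits of pretraining for a single neuron. None of these works gives an efficient method that provably reaches the Bayes error while learning the individual neurons of a network of growing width.

The usual analysis of message passing [15] conditions on a few linear projections of each input. It does not apply when $k\asymp d$, because one forward pass reveals a constant fraction of all input directions. We instead implement the cavity method [16] by nested cross-fitting, and we control the reuse of examples with an argument from algorithmic stability [17]. The proof for the Bayes error draws on adaptive interpolation [18], its Hamilton–Jacobi interpretation [19], and the one-example increments of Reeves and Pfister [20]. It separates the neurons by the classical device of successive mismatched decoding.

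### 1.2. Paper Organization

Section 2 defines the tasks and the method. Section 3 characterizes the fine-tuning error and the Bayes error. Section 4 determines when they agree, and Section 5 concludes. All proofs are in the appendices.

## 2. Transfer Learning between Two-Layer Networks: Problem Definition

We write $|\cdot|$ for the Euclidean norm and for the $L^2$ norm of a function of a standard Gaussian input. The $L^m$ norm of a random quantity is $\|\cdot\|_m$. We write $X\prec a$, or $X=O_\prec(a)$, if for all $m\ge2$ and $\eta>0$ we have $\|X\|_m\le d^\eta a$ for large $d$, uniformly over indices.

### 2.1. Source Task: The Pretrained Model

The activation $\varphi$ is Lipschitz, nonlinear and centered. Write $\varphi=\sum_{\ell\ge1}\mu_\ell h_\ell$ in the orthonormal Hermite basis, and set
$$g(q)=\sum_{\ell\ge2}\mu_\ell^2q^\ell .$$
For unit vectors $w,w'$, the nonlinear parts of $\varphi(w\cdot x)$ and $\varphi(w'\cdot x)$ have covariance $g(w\cdot w')$. The function $g$ is increasing and convex on $[0,1]$, and $g'(1)<\infty$.

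The source task has already produced a first layer $U\in\mathbb R^{k\times d}$ with unit rows $u_j$. As in [1], the target learner receives these parameters and not the source data.

### 2.2. Target Task: Data Model and Task Relation

The target data are $n$ independent examples
$$y=f(x)+\epsilon,\qquad f(x)=\frac1{\sqrt k}\sum_{j=1}^kv_j\varphi(w_j\cdot x),\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,\sigma^2),$$
with $\sigma>0$. The unknown matrix $W$ has unit rows $w_j$. A predictor $\widehat f$ has generalization error $\mathcal E_{\rm out}=\sigma^2+|\widehat f-f|^2$.

The tasks are related by
$$w_j=c_ju_j+\sqrt{1-c_j^2}\,z_j. \tag{2.1}$$
Here $u_j$ is uniform on the sphere and $z_j$ is a uniform unit vector orthogonal to $u_j$, independently over $j$. The correlation $c_j$ accounts for both the difference between the tasks and the error of source training. The pairs $(v_j,c_j)$ are deterministic and lie in a fixed compact subset of $\mathbb R\times[0,1)$. Their empirical law converges to $\nu$. We treat them and $\sigma$ as known, and Remark 3.2 shows how to estimate them.

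**Assumption 2.1.** As $d\to\infty$, $n/(kd)\to\alpha\in(0,\infty)$. For a fixed $\gamma>0$, one of the following holds:

- $d^\gamma\le k\le d^{1-\gamma}$. In this case set $p=2$.
- $\mu_2=0$ and $d^\gamma\le k\le d/\gamma$. In this case set $p=3$.

Standard concentration bounds show that (2.1) implies
$$\|U\|_{\rm op},\|W\|_{\rm op}\prec1,\qquad (UU^T-I)_{jl},\ (WW^T-I)_{jl},\ (UW^T-\operatorname{diag}c)_{jl}\prec d^{-1/2}. \tag{2.2}$$

### 2.3. Solution using Fine-Tuning

Fix a degree $L$, a number $T$ of rounds, and a number $B>T$ of blocks. Let $g_L$ be $g$ truncated at degree $L$. For $w\in\mathbb R^d$ define
$$\psi_w(x)=\sum_{\ell=2}^L\mu_\ell|w|^\ell h_\ell(w\cdot x/|w|).$$
This is a polynomial in $w\cdot x$ and $|w|^2$, and primes will denote derivatives in $w\cdot x$. The Hermite identities give
$$\mathbb E\,\psi_w\psi_{w'}=g_L(w\cdot w'),\qquad \mathbb E\,\psi'_w\psi'_{w'}=g_L'(w\cdot w'),\qquad \nabla_w\psi_w=\psi_w'\,x-\psi_w''\,w. \tag{2.3}$$

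**Pilot step.** Let $\widehat a$ be the average of $yx$ over $\lceil d\sqrt k\rceil$ examples. A matrix $V\in\mathbb R^{k\times d}$ with rows $V_j$ represents the predictor
$$f_V(x)=\widehat a\cdot x+\frac1{\sqrt k}\sum_jv_j\psi_{V_j}(x).$$
Split the other examples into $B$ equal blocks, discarding a remainder. Let $n'$ be the size of $B-T$ blocks, and let $\alpha'=n'/(kd)$.

**Step sizes.** Starting from $q_j^0=c_j^2$, compute
$$e^t=\sigma^2+\frac1k\sum_jv_j^2\big(g(1)-g_L(q_j^t)\big),\qquad \frac1{1-q_j^{t+1}}=\frac1{1-c_j^2}+\frac{\alpha'v_j^2g_L'(q_j^t)}{e^t}. \tag{2.4}$$

**Updates.** An example contributes to neuron $j$ the vector
$$G_j(V;x,y)=\sqrt k\,\big(y-f_V(x)\big)\nabla\psi_{V_j}(x)+\sum_lv_l\,g_L'(V_j\cdot V_l)\,V_l .$$
The first term is a rescaled gradient of the squared loss. The second cancels the mean contribution of the current predictor.

For every set $A$ of $B-T+t$ blocks we define an iterate $V^t(A)$. Start from $V_j^0(A)=c_ju_j$, and set
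$$V_j^{t+1}(A)=(1-q_j^{t+1})\left[\frac{c_j}{1-c_j^2}\,u_j+\frac{\alpha'v_j}{e^t}\,\overline G_j\right]. \tag{2.5}$$
Here $\overline G_j$ averages $G_j(V^t(A\setminus\{b\});x_i,y_i)$ over the first $B-T$ blocks $b$ of $A$ and the examples $i\in b$. The output is $f_V$ with $V=V^T(\{1,\dots,B\})$.

Thus each gradient is evaluated at weights that have never seen its example, although every round uses almost all the data when $B\gg T$. There are at most $(T+1)B^T$ iterates, and each costs $O(nkd)$ operations, as does one gradient pass.

## 3. The Generalization Error in Transfer Learning

### 3.1. Analytical Characterization of the Fine-Tuning Error

For a measurable function $q=q(v,c)\in[c^2,1)$, define
$$\mathcal E(q)=\sigma^2+\int v^2\big(g(1)-g(q)\big)\,d\nu,$$
and consider the equation
$$\frac1{1-q}=\frac1{1-c^2}+\frac{\alpha v^2g'(q)}{\mathcal E(q)}. \tag{3.1}$$
Its right side is nondecreasing in $q$. Iterating from $q=c^2$ therefore gives an increasing sequence that converges to the least solution $q_{\rm FT}$. Put $\mathcal E_{\rm FT}=\mathcal E(q_{\rm FT})$.

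**Theorem 3.1.** *Let Assumption 2.1 and (2.2) hold. For fixed $T,B,L$ there is $\kappa>0$ such that the output of Section 2.3 satisfies*
$$\mathcal E_{\rm out}=e^T+O_\prec(d^{-\kappa}),\qquad \frac1k\sum_j\big(V_j\cdot w_j-q_j^T\big)^2\prec d^{-\kappa}.$$
*For every $\delta>0$, one can choose $T,B,L$ independently of $d$ so that $|\lim\mathbb E\,\mathcal E_{\rm out}-\mathcal E_{\rm FT}|\le\delta$.*

The proof is in Appendix A. The error $\mathcal E_{\rm FT}$ is nonincreasing in $\alpha$ and in the correlations. In particular, it has no peak at the interpolation scale $n=kd$.

The theorem uses only (2.2), so it also covers deterministic weights. It covers the linear relation of [1] as well, applied to each neuron. Take uniform $w_j$ and $u_j\propto\mathbf Hw_j+\eta_j$, with $\mathbf H$ of bounded norm and nonnegative trace, and $\eta_j\sim\mathcal N(0,\sigma_\eta^2I/d)$ with $\sigma_\eta>0$. Then (2.2) holds with $c_j=d^{-1}\operatorname{Tr}\mathbf H/(d^{-1}\|\mathbf H\|_F^2+\sigma_\eta^2)^{1/2}$.

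**Remark 3.2.** Suppose that $|v_j|$, $c_j$ and $\sigma$ are unknown but lie in known compact subsets of $(0,\infty)$, $(0,1)$ and $(0,\infty)$. They can then be estimated from the pilot examples, and Theorem 3.1 remains true (Appendix A.5).

### 3.2. The Smallest Error of Any Learner

Let $\mathcal E_{\rm Bayes}$ be the infimum of $\mathbb E\,\mathcal E_{\rm out}$ under (2.1) over all learners that receive $U$ and the examples. Define
$$R_c(q)=\frac12\left(\frac{1-q}{1-c^2}-1-\log\frac{1-q}{1-c^2}\right),\qquad F_\alpha(q)=\frac\alpha2\log\frac{\mathcal E(q)}{\sigma^2}+\int R_c(q)\,d\nu .$$
The function $\Phi(\alpha)=\inf_qF_\alpha(q)$ is concave, so it is differentiable outside a countable set.

**Theorem 3.3.** *Let Assumption 2.1 and (2.1) hold. Then $F_\alpha$ has a minimizer, and every minimizer solves (3.1) $\nu$-almost everywhere. If $\Phi$ is differentiable at $\alpha$, all minimizers $q^*$ have the same value $\mathcal E_{\rm opt}=\mathcal E(q^*)$, and*
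$$\mathcal E_{\rm Bayes}\to\mathcal E_{\rm opt}.$$

The proof is in Appendix B. The term $R_c(q)$ is the information cost, per weight, of raising the overlap of a neuron from $c^2$ to $q$.

## 4. When is Fine-Tuning Optimal?

### 4.1. Fine-Tuning versus Unlimited Computation

For $c\in(0,1)$ and $q\in[c^2,1)$ define
$$\Theta_c(q)=\frac{(q-c^2)\,(g(1)-g(q))}{(1-q)\,g'(q)},\qquad c_*=\inf\{c\in(0,1):\Theta_c\text{ is nondecreasing}\},$$
with $c_*=1$ if the set is empty. This threshold depends only on the activation. The following is our main result.

**Theorem 4.1.** *Let Assumption 2.1 and (2.1) hold.*

1. *If $c>c_*$ $\nu$-almost surely, then $\mathcal E_{\rm Bayes}\to\mathcal E_{\rm FT}$ for every $\alpha>0$ and $\sigma>0$. Hence, for every $\delta>0$, fine-tuning comes within $\delta$ of the Bayes error in $O(nkd)$ operations.*
2. *If $g''(1)<\infty$, in particular if $\varphi'$ is Lipschitz, then $c_*^2\le1-g'(1)/g''(1)<1$. If $\mu_2=0$, then $c_*>0$.*
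3. *Let $v_j=1$ and $c_j=c\in(0,c_*)$ for all $j$. For every sufficiently small $\sigma$ there is an interval of values of $\alpha$ on which $\mathcal E_{\rm opt}<\mathcal E_{\rm FT}$.*
4. *For every Lipschitz activation, every $\sigma>0$ and every bound on the readouts, there is $c_0<1$ such that the conclusion of part 1 holds for all $\alpha$ whenever $c\ge c_0$ $\nu$-almost surely.*

For example, $\varphi=\sin$ has $g(q)=e^{-1}(\sinh q-q)$, so $c_*^2\le1-\tanh\frac12<0.54$. Part 4 includes the centered ReLU.

### 4.2. Benefits in Fine-Tuned versus Frozen Parameters

**Corollary 4.2.** *Let Assumption 2.1 and (2.1) hold, with $c_j=c$ for all $j$.*

1. *The best predictor that combines a linear function with the frozen features $\varphi(u_j\cdot x)$ has limiting error*
$$\sigma^2+\Big(g(1)-\frac{g(c)^2}{g(1)}\Big)\int v^2d\nu\ \ge\ \mathcal E(c^2)\ \ge\ \mathcal E_{\rm FT}.$$
2. *If $c>0$ and $\alpha>\alpha_c:=g'(1)/g'(c^2)$, then $\mathcal E_{\rm FT}\le\sigma^2/(1-\alpha_c/\alpha)$.*
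3. *If $c=0$, then $\mathcal E_{\rm FT}=\sigma^2+g(1)\int v^2d\nu$ for every $\alpha$, while $\mathcal E_{\rm opt}\to\sigma^2$ as $\alpha\to\infty$.*

Freezing, the mechanism of [1], leaves an error floor that no amount of target data removes. The bound in part 2 is the least squares error of a linear model with $\alpha_ckd$ parameters. So any fixed positive correlation lets an efficient method learn the network, to any fixed accuracy, from $O(kd)$ examples. Both results of this section are proved in Appendix C.

## 5. Conclusions

We determined how much a pretrained first layer can reduce the error of a wide two-layer network. Above an explicit correlation threshold, a constant number of gradient passes achieves this reduction to any fixed accuracy.

Several questions remain open. Below the threshold we show that our method can be suboptimal, but we prove no hardness result for other efficient methods. Activations with $\mu_2\ne0$ at width proportional to $d$ are not covered. The constant in the running time grows quickly with the required accuracy, and it would be useful to replace the nested iterates by a single sequence.

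## Appendix A. Proofs for Section 3.1

In this appendix, independence is conditional on $U$, $W$ and the pilot examples. Scalar functions act entrywise on matrices, and $\kappa>0$ may decrease from line to line. The relation $\prec$ is preserved by products and by maxima over polynomially many indices.

### A.1. Auxiliary Results

We use four standard facts, with $m\ge2$.

- **(F1)** Martingale differences in a Hilbert space satisfy $\|\sum_iX_i\|_m\le C_m(\sum_i\|X_i\|_m^2)^{1/2}$.
- **(F2)** For independent centered $k\times d$ matrices $X_i$ with $k=O(d)$, the $L^m$ norm of $\|\sum_iX_i\|_{\rm op}$ is at most
$$C_m\log d\,\Big(\big\|\textstyle\sum_i\mathbb EX_iX_i^T\big\|_{\rm op}^{1/2}+\big\|\sum_i\mathbb EX_i^TX_i\big\|_{\rm op}^{1/2}+\big\|\max_i\|X_i\|_{\rm op}\big\|_m\Big).$$
 This is [21, Theorem A.1] after symmetrization and dilation.
- **(F3)** All $L^m$ norms of Hilbert-valued Gaussian polynomials of bounded degree are equivalent.
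- **(F4)** The $\ell$th entrywise power of a matrix $P$ has operator norm at most $\|P\|_{\rm op}^\ell$, for $\ell\ge1$.

Let $\mathbb E_i$ average over example $i$. Let $D_iX$ be $X$ minus its value after example $i$ is replaced by an independent copy. The next lemma is the argument of [17], with moment bounds in place of uniform bounds.

**Lemma A.1.** *Suppose that $\mathbb E_iX_i=0$, $\|X_i\|_m\le a$, and $\|D_{i'}X_i\|_m\le b$ for $i'\ne i$. Then $\|\sum_{i\le n}X_i\|_m\le C_m(a\sqrt n+bn\log n)$.*

*Proof.* Pad $n$ to a power of two. Let $X_i^\ell$ average $X_i$ over the examples other than $i$ in the dyadic interval of length $2^\ell$ containing $i$. At the top level these variables are independent and centered, so they contribute $C_ma\sqrt n$.

By (F1), $\|X_i^\ell-X_i^{\ell+1}\|_m\le C_m2^{\ell/2}b$. Within an interval of length $2^\ell$, these differences are independent and centered given the examples outside it. Their sum therefore has norm at most $C_m2^\ell b$. Sum over the $n/2^\ell$ intervals and over $\ell$. ∎

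The function $f$ is centered and $C\|W\|_{\rm op}$-Lipschitz, so $y\prec1$. Its linear part is $a\cdot x$ with $a=\mathbb E[yx]$. By (F1), $|\widehat a-a|\prec k^{-1/4}$.

**Lemma A.2.** *Let $V,V'$ be independent of an example $(x,y)$, with operator norms $\prec1$ and $\max_j|V_j-V_j'|\prec\delta$. Put $r=y-f_V(x)$ and $s_j=r\psi'_{V_j}(x)$. Then*
$$G_j(V;x,y)=M_j(V)+\sqrt k\,(s_jx+\rho_j),\qquad M(V)=g_L'(VW^T)\operatorname{diag}(v)\,W,$$
*where $s_jx+\rho_j$ is centered given $V$. Moreover:*

1. *$r$, $s_j$, $|\rho_j|$ and $\|M(V)\|_{\rm op}$ are $\prec1$.*
2. *Replacing $V$ by $V'$ changes $s_j$, $\rho_j$ and $M_j$ by $O_\prec(\delta)$.*
3. *Given $V$, the covariance of $(s_jx+\rho_j)_j\in\mathbb R^{kd}$ has operator norm $\prec1$.*
4. *Given $V$, the matrix $K_{jl}=\operatorname{Cov}(r^2,\psi'_{V_j}\psi'_{V_l})$ has $\|K\|_F\prec1$.*

*Proof.* Differentiating (2.3) gives $\mathbb E[\psi_{w'}\nabla\psi_w]=g_L'(w\cdot w')w'$. The same holds with $\varphi(w'\cdot x)$ in place of $\psi_{w'}$ when $|w'|=1$. Linear functions are orthogonal to $\nabla\psi_w$. This proves the decomposition, with $\rho_j=-r\psi''_{V_j}V_j-\mathbb E[r\nabla\psi_{V_j}]$.

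For a fixed matrix $Z$, the degree-$\ell$ part of $\sum_jZ_j\cdot\nabla\psi_{V_j}$ has $L^2$ norm at most
$$\ell|\mu_\ell|\,\Big|\sum_jV_j^{\otimes(\ell-1)}\otimes Z_j\Big|\le\ell|\mu_\ell|\,\|V\|_{\rm op}^{\ell-1}\|Z\|_F,$$
by (F4). By (F3), given $V$,
$$\Big\|\sum_jZ_j\cdot\nabla\psi_{V_j}(x)\Big\|_m\le C_m(1+\|V\|_{\rm op})^L\|Z\|_F. \tag{A.1}$$
Integrating from $V'$ to $V$ gives $f_V(x)-f_{V'}(x)\prec\delta$. Taking $V'=0$ gives $r\prec1$.

We also have $V_j\cdot x\prec1$, $(V_j-V_j')\cdot x\prec\delta$, and $|\mathbb E[sx]|\le(\mathbb Es^2)^{1/2}$ for any scalar $s$. These prove parts 1 and 2 for $s_j$ and $\rho_j$. For $M$, use (F4), $g_L'(0)=0$ and the mean value theorem. Part 3 follows from (A.1) and Hölder's inequality.

For part 4, let $\psi',\psi''\in\mathbb R^k$ collect the values over the neurons, and let $\|Z\|_F=1$. Then $\langle Z,K\rangle=\operatorname{Cov}(r^2,\psi'^TZ\psi')$. The gradient of $\psi'^TZ\psi'$ in $x$ is $V^T\operatorname{diag}(\psi'')(Z+Z^T)\psi'$. Its norm is $\prec1$ uniformly in $Z$, by (F3) and $\mathbb E|Z\psi'|^2\le\|g_L'(VV^T)\|_{\rm op}$. The Gaussian Poincaré inequality completes the proof. ∎

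### A.2. Stability of the Iterates

Consider one update (2.5). For an example $i$ used in it, evaluate Lemma A.2 at $V=V^t(A\setminus\{b\})$, where $b$ is the block of $i$. This matrix is independent of the whole block. Put
$$\theta=\frac{\sqrt k}{n'}\asymp(nd)^{-1/2},\qquad \xi_{ij}=\theta(s_{ij}x_i+\rho_{ij}),\qquad \Xi_j=\sum_i\xi_{ij},$$
with $\xi_{ij}=0$ for unused examples. Then $\overline G=\overline M+\Xi$, where $\overline M$ averages the matrices $M(V)$ over the blocks.

Given the examples outside a block, the matrices $\xi_i$ in that block are independent and centered. We apply (F1) and (F2) within each block and add the at most $B$ results.

**Lemma A.3.** *Every iterate satisfies $\|V\|_{\rm op}\prec1$ and $|D_iV_j|\prec n^{-1/2}$. The same bounds hold for $\Xi$. With $\Delta_{ij}=\sum_{i'\ne i}D_i\xi_{i'j}$, we also have*
$$|\Delta_{ij}|\prec n^{-1/2},\qquad x_i\cdot\Delta_{ij}\prec n^{-1/2}. \tag{A.2}$$

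*Proof.* The bounds on the iterates hold at $t=0$. Assume them at time $t$. By Lemma A.2(3), both variance terms in (F2) are $\prec n\theta^2\max(k,d)=O(1)$. Also $\|\xi_i\|_F\prec\theta\sqrt{kd}=O(1)$. Hence $\|\Xi\|_{\rm op}\prec1$.

Resampling example $i$ changes $\xi_{ij}$ by $O_\prec(\theta\sqrt d)=O_\prec(n^{-1/2})$, and it leaves the other terms of its block unchanged. For $i'$ in another block, Lemma A.2(2) and $x_i\cdot x_{i'}\prec\sqrt d$ give
$$|D_i\xi_{i'j}|\prec\theta\sqrt{d/n}\asymp n^{-1},\qquad x_i\cdot D_i\xi_{i'j}\prec\theta\sqrt{d/n}\asymp n^{-1}.$$
These terms are independent and centered given everything outside the block of $i'$, so (F1) proves (A.2). Thus $|D_i\Xi_j|\prec n^{-1/2}$. Lemma A.2 gives the corresponding bounds for $\overline M$, and (2.5) completes the induction. ∎

### A.3. The Gram Matrix of the Noise

**Lemma A.4.** *The entries of $\Xi U^T$ and $\Xi W^T$ are $\prec d^{-1/2}$, and*
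$$\Xi_j\cdot\Xi_l=\frac1{\alpha'}\operatorname*{avg}_b\mathbb E\big[r^2\psi'_{V_j}\psi'_{V_l}\,\big|\,V\big]+O_\prec(d^{-1/2}),$$
*where $V=V^t(A\setminus\{b\})$ and the average is over the blocks used.*

*Proof.* If $z$ is independent of example $i$ and $|z|\prec1$, then $\xi_{ij}\cdot z\prec\theta$. Since $\theta\sqrt n\asymp d^{-1/2}$, (F1) gives the first claim. For the second, write
$$\Xi_j\cdot\Xi_l=\sum_i\xi_{ij}\cdot\xi_{il}+\sum_i\xi_{ij}\cdot\mathbb E_i\Xi_l+\sum_i\xi_{ij}\cdot(1-\mathbb E_i)\sum_{i'\ne i}\xi_{i'l}.$$

In the second sum, $X_i=\xi_{ij}\cdot\mathbb E_i\Xi_l$ satisfies $\mathbb E_iX_i=0$ and $X_i\prec\theta$. For $i'\ne i$, both $\mathbb E_i\Xi_l$ and its resampled version are independent of $x_i$. Lemmas A.2(2) and A.3 therefore give $D_{i'}X_i\prec\theta n^{-1/2}$. By Lemma A.1 the sum is $\prec d^{-1/2}$.

Each term of the third sum is the average of $\xi_{ij}\cdot\Delta_{il}$ over the resampled copy. By (A.2),
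$$\xi_{ij}\cdot\Delta_{il}=\theta\,(s_{ij}\,x_i\cdot\Delta_{il}+\rho_{ij}\cdot\Delta_{il})\prec\theta n^{-1/2}.$$
So this sum is also $\prec d^{-1/2}$.

In the first sum, $\xi_{ij}\cdot\xi_{il}=\theta^2d\,(s_{ij}s_{il}+O_\prec(d^{-1/2}))$, and $\theta^2d=1/(\alpha'n')$. By (F1), each block average of $s_{ij}s_{il}$ is within $O_\prec(n^{-1/2})$ of its conditional mean. ∎

### A.4. Proof of Theorem 3.1

For $k\times k$ matrices, write $P\approx Q$ if the entries of $P-Q$ are $\prec1$ and $k^{-1}\sum_{j,l}|P_{jl}-Q_{jl}|^p\prec d^{-\kappa}$. Either of the following is sufficient:

- the entries of $P-Q$ are $\prec d^{-1/2}$, because $kd^{-p/2}=O(d^{-\kappa})$;
- the entries are $\prec1$ and $\|P-Q\|_F^2/k\prec d^{-\kappa}$.

We prove by induction that every $V=V^t(A)$ satisfies
$$VW^T\approx VV^T\approx\operatorname{diag}(q^t). \tag{A.3}$$
At $t=0$ this follows from (2.2). Assume it at time $t$. Since $g$ and $g_L$ vanish to order $p$ at zero,
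$$\mathbb E[r^2\mid V]=\sigma^2+|\widehat a-a|^2+\frac1k\,v^T\big[g(WW^T)-2g_L(VW^T)+g_L(VV^T)\big]v=e^t+O_\prec(d^{-\kappa}). \tag{A.4}$$

The function $(g_L')^2$ vanishes to order $2p-2\ge p$. Hence $\|g_L'(VW^T)-\operatorname{diag}g_L'(q^t)\|_F^2/k\prec d^{-\kappa}$, and the same holds for $VV^T$. It follows that
$$\overline G=\operatorname{diag}\big(v\,g_L'(q^t)\big)W+\Xi+\Gamma,\qquad \|\Gamma\|_{\rm op}\prec1,\quad \|\Gamma\|_F^2/k\prec d^{-\kappa}.$$
The products of $\Gamma$ with $U^T$, $W^T$, $\Xi^T$ and $\Gamma^T$ are all $\approx0$. Combining Lemma A.4, Lemma A.2(4), (A.4) and $k\ge d^\gamma$, we get
$$\Xi U^T\approx\Xi W^T\approx0,\qquad \Xi\Xi^T\approx\frac{e^t}{\alpha'}\operatorname{diag}g_L'(q^t).$$

Let $Y$ be the matrix whose rows are the brackets in (2.5), and put
$$\tau_j=\frac{c_j^2}{1-c_j^2}+\frac{\alpha'v_j^2g_L'(q_j^t)}{e^t}.$$
Expanding the products and using (2.2) gives $YW^T\approx\operatorname{diag}(\tau)$ and $YY^T\approx\operatorname{diag}(\tau+\tau^2)$. Since $1-q_j^{t+1}=1/(1+\tau_j)$, this is (A.3) at time $t+1$.

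At $t=T$, (A.3) and (A.4) give the first assertion of the theorem. For the second, choose $T$ so that $T$ iterations of (3.1) bring the error within $\delta/2$ of $\mathcal E_{\rm FT}$. We have $\alpha'\to\alpha(1-T/B)$, and $(g_L,g_L')\to(g,g')$ uniformly on $[0,1]$. Continuity of these $T$ iterations gives the claim for large $B$ and $L$. ∎

### A.5. Proof of Remark 3.2

A nonlinear Lipschitz function is not a polynomial, so $\mu_\ell\ne0$ for two degrees $\ell\ge p$. For each of them, the pilot average of $\sqrt k\,y\,h_\ell(u_j\cdot x)/\mu_\ell$ has mean $\sum_lv_l(u_j\cdot w_l)^\ell$. By (2.2) and (F1), this average equals $v_jc_j^\ell+O_\prec(d^{-\kappa})$. Solving the two equations and clipping to the known ranges estimates $v_j$ and $c_j$ to the same accuracy. The identity
$$\mathbb Ey^2=\sigma^2+|a|^2+g(1)\,k^{-1}\textstyle\sum_jv_j^2+O_\prec(d^{-\kappa})$$
then estimates $\sigma^2$.

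Use the estimates in $f_V$, $G$, (2.4) and (2.5). They depend only on the pilot and $U$, and the conditional mean $M(V)$ is unchanged. All other changes are absorbed by $\approx$ and by the error term in (A.4). ∎

## Appendix B. Proof of Theorem 3.3

We rescale the responses so that $\sigma=1$.

### B.1. Auxiliary Results on Gaussian Channels

Consider a parameter $\vartheta$, side information $U$, and observations $Y_1,Y_2,\dots$ that are i.i.d. given $\vartheta$. Let $\xi(\vartheta)$ be a bounded Hilbert-valued signal with $\mathbb E|\xi|^2\le C$. We also observe $Z_s=s\xi+\beta_s$, where $\beta$ is an independent cylindrical Brownian motion.

Let $\mathcal L_m(s)$ be the log-likelihood ratio of $(Y_{\le m},Z_{\le s})$ given $\vartheta$ against its law given $U$. Its mean $I_m(s)$ is the conditional mutual information. Let $\widehat\xi$ be the posterior mean and $\xi'$ an independent posterior sample, and put
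$$e_m(s)=\mathbb E|\xi-\widehat\xi|^2,\qquad \chi_m(s)=\mathbb E\big||\xi-\widehat\xi|^2-e_m(s)\big|+\mathbb E\big|\langle\xi-\widehat\xi,\xi'-\widehat\xi\rangle\big|.$$
Itô's formula gives the standard identity (see [22])
$$d\mathcal L_m=\tfrac12|\xi-\widehat\xi|^2ds+\langle\xi-\widehat\xi,d\beta_s\rangle,\qquad\text{hence}\qquad I_m'=e_m/2. \tag{B.1}$$

Let $N\to\infty$ be a scale. We say that $a_m(s)$ *vanishes on average* if $\sum_{m\le KN}\int_0^{KN}|a_m(s)|\,ds=o(N^2)$ for every $K$.

**Lemma B.1.** *Suppose that $\operatorname{Var}\mathcal L_m(s)=o(N^2)$ uniformly over $m,s\le KN$, for every $K$. Then $\chi$ vanishes on average.*

*Proof.* Let $h=\eta N$ and $\Delta=e_m(s)-e_m(s+h)$. On $[s,s+h]$ the posterior mean moves by at most $\sqrt\Delta$ in $L^2$. By (B.1), $|\xi-\widehat\xi|^2$ at time $s$ is within $C\sqrt\Delta+o(1)$ in $L^1$ of $2(\mathcal L_m(s+h)-\mathcal L_m(s))/h$. The latter has variance $o(1)$. So the first term of $\chi$ is at most $C\sqrt\Delta+o(1)$.

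Let $\lambda$ be the top eigenvalue of the posterior covariance at time $s$. A linear estimator based on $Z_{s+h}-Z_s$ lowers the error by at least $h\lambda^2/(1+h\lambda)\ge\lambda-1/h$. Hence $\mathbb E\lambda\le\Delta+1/h$, and the second term of $\chi$ is at most $C(\Delta+1/h)^{1/2}$.

Finally, $\int_0^\infty\Delta\,ds\le Ch$. Let $N\to\infty$ and then $\eta\to0$. ∎

**Lemma B.2.** *Let $H$ be concave, nondecreasing and $C^1$ on $[0,\infty)$. Suppose that $I_{m+1}-I_m-H(e_m)$ vanishes on average. Suppose also that*
$$I_0(rN)/N\to\Lambda(r)=\inf_q\{P(q)+re(q)/2\}$$
*for some functions $P$ and $e\ge0$. If $n/N\to\alpha$, then $I_n(0)/N\to\inf_q\{P(q)+\alpha H(e(q))\}$.*

*Proof.* Let $\bar u=2H'(0)$, and define $H^*(u)=\sup_{e\ge0}\{H(e)-ue/2\}$ on $[0,\bar u]$. This function is convex, and $H(e)=\min_u\{ue/2+H^*(u)\}$, with the minimum attained at $u=2H'(e)$.

Choose nondecreasing functions $u_m$ with values in $[0,\bar u]$. Draw $s_n$ uniformly from $[0,\eta N]$, and set $s_m=s_{m+1}+u_m(s_{m+1})$. These maps do not shrink distances, so each $s_m$ has density at most $1/(\eta N)$. With $s=s_{m+1}$,
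$$I_{m+1}(s_{m+1})-I_m(s_m)=H(e_m(s))-u_m(s)e_m(s)/2+\mathrm{err}_m,$$
where
$$|\mathrm{err}_m|\le|I_{m+1}(s)-I_m(s)-H(e_m(s))|+\bar u\,\big(e_m(s)-e_m(s+\bar u)\big).$$
The last term has a bounded integral over $s$. Hence $\sum_m\mathbb E|\mathrm{err}_m|=o(N)$.

Now sum over $m$. A constant $u_m=u$ gives
$$I_n(0)\le I_0(nu)+nH^*(u)+C\eta N+o(N).$$
The choice $u_m(s)=2H'(e_m(s))$ is nondecreasing in $s$, and it makes each main term equal to $H^*(u_m)$. Jensen's inequality then gives
$$I_n(0)\ge\min_u\{I_0(nu)+nH^*(u)\}-C\eta N-o(N).$$
The convergence to $\Lambda$ is locally uniform, because $I_0$ is Lipschitz. So the limit is $\min_u\{\Lambda(\alpha u)+\alpha H^*(u)\}$. Exchanging the two infima proves the lemma. ∎

### B.2. One Neuron in White Noise

Let $\Psi_w$ be the nonlinear part of $\varphi(w\cdot x)$, so that $\langle\Psi_w,\Psi_{w'}\rangle=g(w\cdot w')$. Let $(u,w)$ follow (2.1). Write $J_d(\lambda,c)$ for the information about $w$, given $u$, in $\sqrt{d\lambda}\,\Psi_w$ plus white noise.

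**Lemma B.3.** *Locally uniformly in $(\lambda,c)$,*
$$J_d(\lambda,c)/d\to\min_{c^2\le q<1}\Big\{R_c(q)+\frac\lambda2\big(g(1)-g(q)\big)\Big\}.$$

*Proof.* Take $N=d$ and $\xi=w$. Let each $Y_i$ be $\sqrt\lambda\,\Psi_w$ plus white noise, so that $J_d=I_d(0)$. By rotational symmetry, the law of $\mathcal L_m(s)$ given $(u,w)$ does not depend on $(u,w)$. Its gradient in the noise is the signal minus its posterior mean. The Gaussian Poincaré inequality gives variance $O(d)$, so Lemma B.1 applies.

Let $w'$ be a posterior sample. The posterior error for $\Psi_w$ is $\omega_m=g(1)-\mathbb Eg(w\cdot w')$. By the identity $I'=e/2$ for this signal, $I_{m+1}-I_m$ lies between $\lambda\omega_{m+1}/2$ and $\lambda\omega_m/2$. The differences $\omega_m-\omega_{m+1}$ have a bounded sum. Expanding $|w-w'|^2$ around the posterior mean gives $\mathbb E|w\cdot w'-(1-e_m)|\le\chi_m$. So the first hypothesis of Lemma B.2 holds with
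$$H(e)=\tfrac\lambda2\big(g(1)-g((1-e)_+)\big).$$

For the second hypothesis, multiply $z$ in (2.1) by an independent radius $\rho$ that makes it Gaussian, with $\mathbb E\rho^2=1$. The radius carries information at most $s\,\mathbb E(\rho-1)^2/2$. It changes the information about $z$ by at most $s\,\mathbb E|\rho^2-1|/2$. Both are $o(d)$ when $s=rd$, so
$$I_0(rd)/d\to\tfrac12\log\big(1+r(1-c^2)\big)=\min_q\{R_c(q)+r(1-q)/2\}.$$
Lemma B.2 gives the limit. The argument applies along any convergent sequence $(\lambda_d,c_d)$, which proves uniformity. ∎

### B.3. The Network in White Noise

From now on, $\vartheta=W$, $\xi=f$, $N=kd$, and the $Y_i$ are the target examples.

**Lemma B.4.** *$I_0(rN)/N\to\inf_q\{\int R_c(q)\,d\nu+r(\mathcal E(q)-1)/2\}$.*

*Proof.* The linear part of the observation is a $d$-dimensional Gaussian channel with total power $O(kd)$. It carries information $O(d\log k)=o(N)$. The remaining part is
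$$Y=\sqrt{rd}\,\sum_jv_j\Psi_{w_j}+\text{white noise}.$$
By Lemma B.3, it suffices to show that $I(W;Y\mid U)=\sum_jJ_d(rv_j^2,c_j)+o(N)$.

Order the neurons by decreasing $|v_j|$, and write $I(W;Y\mid U)=\sum_jI(w_j;Y\mid U,w_{<j})$. The rows are independent given $U$, so revealing all the other rows increases each term. This proves the upper bound.

For the lower bound, fix $j$ and put $\lambda=rv_j^2$, $c=c_j$ and $a=1-c^2$. Let $\pi$ be the law of $w=cu_j+\sqrt a\,z$ with $z$ uniform on the unit sphere of $u_j^\perp$. Subtract the known neurons from $Y$, and correlate with $\sqrt{rd}\,v_j\Psi_w$. This gives the score
$$S(w)=rd\sum_{i\ge j}v_iv_j\,g(w\cdot w_i)+\sqrt{d\lambda}\,X(w),$$
where $X$ is an independent centered Gaussian process with covariance $g(w\cdot w')$. The variational formula for relative entropy yields
$$I(w_j;Y\mid U,w_{<j})\ge\mathbb ES(w_j)-\mathbb E\log\int e^Sd\pi. \tag{B.2}$$
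Since $kd^{-p/2}\to0$, we have $\mathbb ES(w_j)=d\lambda g(1)+o(d)$.

Fix $\tau>0$. We claim that, outside an event of probability $O(d^{-3})$, there is a set $\mathcal N$ of unit vectors in $u_j^\perp$, determined by $(U,W)$, with $\log|\mathcal N|=o(d)$ and
$$\sum_{i\ge j}g(|w\cdot w_i|)\le\max_{z'\in\mathcal N}g(c^2+a\,z\cdot z')+C\tau+o(1)\quad\text{for all }z. \tag{B.3}$$

If $p=2$, let $A=\{i:i>j\}$. If $p=3$, let $A=\{i>j:|w\cdot w_i|>\tau\}$. In the second case, $\|W\|_{\rm op}\le C$ shows that $|A|\le C/\tau^2$ and that the omitted indices contribute at most $C\tau$. In both cases, the Gram matrix of $u_j,z_j,(w_i)_{i\in A}$ has norm $1+o(1)$. For $p=2$ this holds because $k\le d^{1-\gamma}$. For $p=3$ it holds because $|A|$ is bounded and all pairwise overlaps are small.

Write the span of these vectors as $\mathbb Ru_j\oplus\mathcal V$ with $\mathcal V\perp u_j$. Let $t$ be the length of the projection of $z$ on $\mathcal V$, and let $t_0=z\cdot z_j$. The Gram bound gives $\sum_{i\in A}(w\cdot w_i)^2\le a(t^2-t_0^2)+o(1)$. We also have $w\cdot w_j=c^2+at_0$ and
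$$(c^2+at)^2-(c^2+at_0)^2-a(t^2-t_0^2)=ac^2(t-t_0)(2-t-t_0)\ge0.$$
Therefore $\sum_{i\in A\cup\{j\}}(w\cdot w_i)^2\le(c^2+at)^2+o(1)$. Since $g(q)/q^2$ is nondecreasing on $(0,1]$,
$$\sum_{i\in A\cup\{j\}}g(|w\cdot w_i|)\le g(c^2+at)+o(1).$$
Take for $\mathcal N$ the union of $\tau$-nets of the unit spheres of all possible $\mathcal V$. Then $\log|\mathcal N|$ is $O(k)$ for $p=2$ and $O(\log k)$ for $p=3$. This proves (B.3).

For each $z'\in\mathcal N$, consider
$$\log\int\exp\big(d\lambda\,g(c^2+a\,z\cdot z')+\sqrt{d\lambda}\,X(w)\big)\,d\pi .$$
By symmetry under rotations fixing $u_j$, its mean given $(U,W)$ is $d\lambda g(1)-J_d(\lambda,c)$. It is $O(\sqrt d)$-Lipschitz in the noise. By Gaussian concentration, the expected maximum over $\mathcal N$ exceeds this mean by $o(d)$. Together with (B.3), this gives
$$\mathbb E\log\int e^Sd\pi\le d\lambda g(1)-J_d(\lambda,c)+C\tau d+o(d).$$
The exceptional event contributes only $O(kd\cdot d^{-3})$. Substitute into (B.2), sum over $j$, and let $\tau\to0$. ∎

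### B.4. The Information in One Example

Since $f$ is centered and $C\|W\|_{\rm op}$-Lipschitz, $\mathbb Ef(x)^4\le C$.

**Lemma B.5.** *$I_{m+1}-I_m-\frac12\log(1+e_m)$ vanishes on average.*

*Proof.* **Step 1: concentration.** Removing example $i$ changes $\mathcal L_m(s)$ by an amount between $-\epsilon_i^2/2$ and $\frac12\mathbb E'(y_i-f'(x_i))^2$, where $\mathbb E'$ averages over the posterior without that example. This change has a bounded second moment. The Efron–Stein inequality for the examples and the Poincaré inequality for the white noise give $\mathbb E\operatorname{Var}(\mathcal L\mid U,W)=O(N)$.

Next write $(u_j,w_j)$ as a Haar rotation $O_j$ of a fixed pair, and rotate the integration variable $w_j'$ in the likelihood by the same $O_j$. Let $\mathbf X$ be the input matrix. The total signal $Q(W)=((f(x_i))_{i\le m},\sqrt s\,f)$ is $C(\|\mathbf X\|_{\rm op}+\sqrt s)$-Lipschitz in $(O_j)_j$, and so is $Q(W')$. By Gaussian integration by parts, a directional derivative in $(O_j)_j$ of the noise average of $\mathcal L$ equals
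$$\mathbb E\big\langle Q(W)-\widehat Q,\ \dot Q(W)-\dot Q(W')\big\rangle,$$
where $W'$ is a posterior sample and $\widehat Q$ is the posterior mean. Both $\mathbb E\|\mathbf X\|_{\rm op}^2$ and $\mathbb E|Q-\widehat Q|^2$ are $O(N)$. The Poincaré constant of $SO(d)^k$ is $O(1/d)$, so $\operatorname{Var}\mathbb E[\mathcal L\mid U,W]=O(N^2/d)$. By Lemma B.1, $\chi$ vanishes on average.

**Step 2: Gaussianity in a fresh input.** Let $\mathcal K$ be the convex symmetric set of centered $C^2$ functions $h$ with
$$\|\nabla h\|_4\le k^{1/8},\qquad \big\|\|\nabla^2h\|_{\rm op}\big\|_4\le k^{-3/8}.$$
By [23, Theorem 2.2], the total variation distance between $h(x)$ and $\mathcal N(0,|h|^2)$ is at most $2\sqrt5/|h|^2$ times the product of these two norms. The characteristic functions also differ by at most $t^2|h|^2$. The geometric mean of the two bounds gives
$$\big|\mathbb Ee^{ith(x)}-e^{-t^2|h|^2/2}\big|\le C|t|k^{-1/8}\qquad(h\in2\mathcal K).$$
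For a general $h$, we add $2|t|\operatorname{dist}(h,2\mathcal K)$ to the right side.

Replace $\varphi$ by a centered mollification within $L^2$ distance $\eta$. This changes $f$ by at most $C\eta^2(1+k/d)$ in mean square, because $0\le\mathbb E(w_i\cdot w_j)^\ell\le1/d$ for $i\ne j$ and $\ell\ge1$. For large $d$, the new network belongs to $\mathcal K$ whenever $\|W\|_{\rm op}\le C$. Hence $\mathbb E\operatorname{dist}(f,\mathcal K)\to0$.

A posterior sample $f'$ has the same law as $f$, and convexity gives the same bound for the posterior mean $\widehat f$. So $f-f'$ and $f-\widehat f$ have expected distance $o(1)$ from $2\mathcal K$, uniformly in $m$ and $s$.

**Step 3: the predictive entropy.** Put $e=e_m(s)$, and let $\phi_x(t)$ be the posterior characteristic function of $f(x)-\widehat f(x)$. By Step 2,
$$\mathbb E\big|\phi_x(t)-e^{-t^2e/2}\big|^2=\mathbb Ee^{it(f-f')(x)}-2e^{-t^2e/2}\operatorname{Re}\mathbb Ee^{it(f-\widehat f)(x)}+e^{-t^2e}\le Ct^2\chi+|t|\,o(1).$$
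Let $p_x$ be the posterior density of $y-\widehat f(x)$, and let $p_*$ be the $\mathcal N(0,1+e)$ density. Both contain a convolution with $\mathcal N(0,1)$. Fourier inversion therefore gives $\mathbb E\sup|p_x-p_*|^2\le C\chi+o(1)$.

On $[0,1]$ we have $|a\log a-b\log b|\le C|a-b|^{3/4}$. So the entropies of the two densities differ by at most
$$C\sup|p_x-p_*|^{1/4}\Big(\int(1+y^2)(p_x+p_*)\,dy\Big)^{1/2}.$$
The expectation of this bound is at most $C(\chi+o(1))^{1/8}$. The expected entropy difference is exactly $I_{m+1}-I_m-\frac12\log(1+e)$, so Step 1 completes the proof. ∎

### B.5. From Information to Generalization Error

Apply Lemma B.2 with $H(e)=\frac12\log(1+e)$. Lemmas B.4 and B.5 give $I_{\lfloor\alpha N\rfloor}(0)/N\to\Phi(\alpha)$ for every $\alpha$.

To obtain a minimizer of $F_\alpha$, take a minimizing $u$ in the proof of Lemma B.2, and select scalar minimizers in Lemma B.3 measurably, with $\lambda=\alpha uv^2$. Since the logarithm is concave, any minimizer $q^*$ also minimizes the functional in which the logarithm is replaced by its tangent at $\mathcal E(q^*)$. So, almost everywhere, it minimizes $R_c(q)-\alpha v^2g(q)/(2\mathcal E(q^*))$. This function has nonpositive derivative at $c^2$ and diverges at $1$. Its minimizers are therefore stationary, which is (3.1). By the definition of $\Phi$, the number $\frac12\log\mathcal E(q^*)$ is a supergradient of $\Phi$ at $\alpha$.

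Fix $K>\alpha$. By Lemma B.5, there is $s_0=o(N)$ with
$$\sum_{m\le KN}\big|I_{m+1}(s_0)-I_m(s_0)-H(e_m(s_0))\big|=o(N).$$
We also have $0\le I_m(s_0)-I_m(0)\le Cs_0$.

It remains to remove $s_0$ from the errors. Let $\iota_m=I(y_{m+1};Z_{s_0}\mid U,Y_{\le m},x_{m+1})$. By the chain rule, $\sum_m\iota_m\le I_0(s_0)=o(N)$. For two densities $p_1,p_2$, the squared difference of their means is at most
$$2\int y^2(p_1+p_2)\cdot\int(\sqrt{p_1}-\sqrt{p_2})^2.$$
The last integral is bounded both by $2$ and by the relative entropy. Apply this to the predictive densities with and without $Z_{s_0}$. Since $\mathbb Ey^4\le C$, we get $0\le e_m(0)-e_m(s_0)\le C\sqrt{\iota_m}$.

Consequently $N^{-1}\sum_{m<aN}H(e_m(0))\to\Phi(a)$ for all $a\le K$. The summands are nonincreasing in $m$, so $H(e_n(0))\to\Phi'(\alpha)$ whenever this derivative exists. Since $\mathcal E_{\rm Bayes}=1+e_n(0)$, the theorem follows. ∎

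## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

For $c>0$ define
$$\lambda_c(q)=\frac{q-c^2}{(1-c^2)(1-q)g'(q)}=\frac{\Theta_c(q)}{(1-c^2)(g(1)-g(q))}.$$
Equation (3.1) says that $\lambda_c(q)=tv^2$ and $t\,\mathcal E(q)=\alpha$ for some $t>0$.

**Part 1.** If $\Theta_{c'}$ is nondecreasing and $c>c'$, then so is $\Theta_c=\Theta_{c'}\cdot(q-c^2)/(q-c'^2)$. Hence, for $c>c_*$, the function $\lambda_c$ increases strictly and continuously from $0$ to $\infty$. So $t$ determines $q=q_t$, and
$$t\,\mathcal E(q_t)=t\sigma^2+\int\frac{\Theta_c(q_t)}{1-c^2}\,d\nu$$
is continuous and strictly increasing in $t$. Therefore (3.1) has a unique solution, and its error is continuous in $\alpha$. The concave function $\Phi$ then has a continuous selection of supergradients, so it is differentiable everywhere. Theorems 3.1 and 3.3 give the claim.

**Part 2.** The factor $(g(1)-g(q))/(1-q)$ is nondecreasing by convexity. The ratio $qg''(q)/g'(q)$ is nondecreasing because $g'$ has nonnegative coefficients. Since $q-c^2\le q(1-c^2)$,
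$$(q-c^2)\frac{g''(q)}{g'(q)}\le(1-c^2)\frac{g''(1)}{g'(1)}.$$
When the right side is at most $1$, the factor $(q-c^2)/g'(q)$ is also nondecreasing. This proves the upper bound on $c_*$. If $\varphi'$ is Lipschitz, then $g''(1)=\mathbb E\varphi''^2<\infty$.

If $\mu_2=0$, then $\Theta_c(2c^2)\to\infty$ as $c\to0$, whereas $\Theta_c(1-)=1-c^2$. So $c_*>0$.

**Part 3.** Here (3.1) reads $A(q)=\alpha$, with $A=\sigma^2\lambda_c+\Theta_c/(1-c^2)$, and
$$F_\alpha'(q)=\frac{g'(q)}{2\mathcal E(q)}\big(A(q)-\alpha\big).$$
For small $\sigma$ there are $q_1<q_2$ with $A(q_1)>A(q_2)$. Let $\alpha_0$ be the maximum of $A$ on $[c^2,q_2]$, first attained at $\bar q$. Then $F_{\alpha_0}(q_2)<F_{\alpha_0}(\bar q)$. As $\alpha\uparrow\alpha_0$, the least solution $q_{\rm FT}$ tends to $\bar q$. So it is not a minimizer for $\alpha$ slightly below $\alpha_0$. Every minimizer is then a strictly larger solution, and it has a strictly smaller error.

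**Part 4.** We have $(1-q)g''(q)\le g'(1)-g'(q)\to0$ as $q\to1$. For $c$ close enough to $1$, it follows that $(\log\lambda_c)'\ge1/(2(1-q))$ on $(c^2,1)$. Thus $q_t$ is again well defined, and $t\,\partial_tq_t\le2(1-c^2)$. Therefore
$$\partial_t\big(t\,\mathcal E(q_t)\big)\ge\sigma^2-2g'(1)\int v^2(1-c^2)\,d\nu.$$
This is positive when $c_0$ is close enough to $1$. Conclude as in part 1. ∎

### C.2. Proof of Corollary 4.2

For part 1, the Gram matrix of the functions $\Psi_{u_j}$ is $g(1)I+O_\prec(kd^{-p/2})$ in operator norm. Also $\sqrt k\,\langle f,\Psi_{u_j}\rangle=v_jg(c)+O_\prec(kd^{-p/2})$. Orthogonal projection gives the stated error. The inequalities follow from $g(c)^2\le g(1)g(c^2)$ and $q_{\rm FT}\ge c^2$.

For part 2, (3.1) gives $v^2(1-q)\le\mathcal E(q)/(\alpha g'(c^2))$. Since $g(1)-g(q)\le g'(1)(1-q)$, we obtain $\mathcal E_{\rm FT}-\sigma^2\le\alpha_c\mathcal E_{\rm FT}/\alpha$.

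For part 3, $q=0$ solves (3.1). Evaluating $F_\alpha$ at $q=1-1/\alpha$ gives $\Phi(\alpha)=O(\log\alpha)$, so the supergradients of $\Phi$ tend to zero. ∎
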